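\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^{*}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\xcal}{\mathcal{X}}
\numberwithin{equation}{section}

\title{Stable Algorithms: An Empirical Bernstein Inequality\\ and Distribution-free Bootstrap Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
Suppose that replacing one of its $m$ training examples moves the output of an algorithm by at most $\beta$. McDiarmid's inequality then gives confidence intervals of length proportional to $\beta\sqrt m$, however small the actual fluctuations are. For stochastic gradient descent (SGD) with the usual step sizes, this length does not tend to zero. We prove that it can be replaced by the fluctuations observed among bootstrap replicates, plus a term of order $\beta\log(1/\delta)$. The bound holds for every distribution and every sample size, allows $m$ to be a constant fraction of the sample, and has the leading constant of Bernstein's inequality. Stability is the only assumption on the algorithm. The proof rests on a reverse hypercontractive inequality for subsampling. We also obtain confidence balls in any norm, a two-sided estimate of the error in Hilbert space, and simultaneous confidence and tolerance bands for bootstrap SGD.
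\end{quote}

\section{Introduction}

Bagging \cite{breiman} runs a learning algorithm on many resamples of the training set and combines the results. Following Efron \cite{efron}, the spread of these replicates is often reported as a measure of uncertainty. Christmann and Lei \cite{cl} studied this scheme for SGD with three ways of combining the replicates: the mean of the weights (Type 1), the mean of the predictions (Type 2), and the pointwise median of the predictions (Type 3). They proved stability bounds for the first two types, to which risk bounds were added in \cite{ylc}. For the third type they proposed distribution-free confidence and tolerance intervals. These intervals use the independence of the replicates, which holds only given the training set. They therefore describe the resampling distribution, and do not say what would happen with new data.

We ask whether stability is enough to pass from the replicates to new data in finite samples. Some assumption is needed. A rare example that is missing from the sample is missing from every replicate, and it may have a large effect on an arbitrary algorithm. Stability limits the effect of each example to $\beta$, but $m$ examples together can still cause fluctuations of order $\beta\sqrt m$. The question is whether fluctuations of that size can remain hidden from the bootstrap.

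We show that they cannot. Let $A$ be a real-valued $\beta$-stable algorithm on $m$ examples, and let $\mu$ be its expected output. Given $n=2m$ examples, let $\Es$ denote the average over half-samples $I$, and let $A_I$ be the output on $I$. For every fixed $0<\lambda\le1/\beta$, with probability at least $1-\delta$,
\begin{equation}\label{intro}
\mu\le\frac{\log\Es e^{\lambda A_I}+\log(1/\delta)}{\lambda}+2\beta\log(1/\delta).
\end{equation}
The first term is Chernoff's bound with the bootstrap distribution in place of the unknown one. The contributions of the paper are the following.
\begin{itemize}
\item We prove a reverse hypercontractive inequality for subsampling, and deduce \eqref{intro} and its version for all $m<n$. To our knowledge, this is the first empirical Bernstein inequality that needs only bounded differences and remains informative when $m$ is proportional to $n$.
\item We construct confidence balls in an arbitrary norm. In the supremum norm they give simultaneous bands for Type 2. In a Hilbert space, which is the setting of Type 1, we bound the error from both sides with leading constant one.
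\item From finitely many replicates we construct a band that contains the entire population median curve. It also contains, with prescribed probability, the entire curve obtained by retraining on new data.
\item We show that the leading constants and the order of the remainder cannot be improved. We also show that the usual form of an empirical Bernstein inequality, with the bootstrap variance, is false for stable algorithms.
\end{itemize}

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} contains the main inequalities, and Section~\ref{sec:finite} treats finitely many replicates and Type 3. Section~\ref{sec:examples} gives the lower bounds and Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in Section~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Algorithmic Stability}

The sample $S=(z_1,\ldots,z_n)$ consists of independent examples from an unknown distribution $\mathbb P$ on a measurable space $\zcal$. Fix $1\le m<n$. An algorithm is a measurable map $A$ from $\zcal^m$ to a separable Banach space. It may depend on the order of its arguments. We write $\bz\sim\bz'$ if $\bz,\bz'\in\zcal^m$ differ in at most one coordinate. Throughout, $\beta>0$, $\delta\in(0,1)$ and
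\[
\ell=\log(1/\delta).
\]

\begin{definition}[Stability]
An algorithm is \emph{$\beta$-stable} if $\|A(\bz)-A(\bz')\|\le\beta$ whenever $\bz\sim\bz'$. A bounded randomized algorithm $A(\bz;\omega)$, whose seed $\omega$ is independent of the data, is \emph{$\beta$-stable in the mean} if $\E_\omega\|A(\bz;\omega)-A(\bz';\omega)\|\le\beta$ whenever $\bz\sim\bz'$.
\end{definition}

The second notion includes the first, and is the $\ell_1$-argument stability of \cite{cl}. By the Efron--Stein inequality, a real-valued $\beta$-stable algorithm satisfies \cite[Chapter 3]{blm}
\begin{equation}\label{es}
\operatorname{Var}A(z_1,\ldots,z_m)\le m\beta^2/4.
\end{equation}

\subsection{Subsampling and Bootstrap SGD}

A \emph{subsample} $I$ is an ordered $m$-tuple of distinct elements of $[n]=\{1,\ldots,n\}$. We write $S_I$ for the corresponding examples and call $A_I=A(S_I)$ a \emph{replicate}. The symbol $\Es$ denotes the expectation over uniformly drawn subsamples with $S$ held fixed. For a randomized algorithm it includes an independent seed for each replicate. The bagged output and its expectation are
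\[
\bar A=\Es A_I,\qquad \mu=\E\bar A=\E A(z_1,\ldots,z_m).
\]
Thus $\bar A$ is a U-statistic of order $m$.

Let $f(\bw;z)$ be a loss, with $\bw$ in a separable Hilbert space. Given positions $l_1,\ldots,l_T\in[m]$, SGD starts at $\bw_1=0$ and computes
\[
\bw_{t+1}=\bw_t-\eta_t\nabla f(\bw_t;z_{l_t}),\qquad t=1,\ldots,T.
\]
A replicate of \emph{bootstrap SGD} \cite{cl} draws $m$ examples from $S$ with replacement and runs SGD on them with independent uniform positions. The next lemma places this scheme in our setting. Its stability estimates are those of \cite{hrs,cl}.

\begin{lemma}\label{lem:sgd}
Assume that $f(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth for every $z$, and that $0<\eta_t\le1/L$.
\begin{enumerate}
\item[(i)] For fixed positions, the map $\bz\mapsto\bw_{T+1}$ is $\beta$-stable with $\beta=2G\max_{l}\sum_t\eta_t\ind[l_t=l]$.
\item[(ii)] Given $S$, a replicate of bootstrap SGD has the law of $A_I$ for a randomized algorithm that is $\beta$-stable in the mean with $\beta=\frac{2G}{m}\sum_t\eta_t$.
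\end{enumerate}
\end{lemma}

Suppose that the predictors satisfy $\sup_{x\in\xcal}|h_{\bw}(x)-h_{\bw'}(x)|\le G_h\|\bw-\bw'\|$. Then the fitted curve is stable in the supremum norm, with $\beta$ multiplied by $G_h$. If $A$ returns the weights, $\bar A$ is the Type 1 weight vector for $B=\infty$ replicates. If $A$ returns the curve, $\bar A$ is the Type 2 predictor $h_S^{(2)}$ for $B=\infty$.

\section{Confidence Bounds from Algorithmic Stability}\label{sec:main}

\subsection{An Empirical Bernstein Inequality}

All our confidence bounds come from the following theorem. It says that the bootstrap average of a positive function with a stable logarithm is unlikely to be much smaller than the population size of that function. For $r>0$ put $\|g\|_r=(\E\,g(z_1,\ldots,z_m)^r)^{1/r}$, and put $\|g\|_0=\exp\E\log g(z_1,\ldots,z_m)$. The proofs for this subsection are in Section~\ref{sec:proof1}.

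\begin{theorem}[Reverse hypercontractivity for subsampling]\label{thm:master}
Let $b\ge0$ and let $g:\zcal^m\to(0,\infty)$ be measurable with $g(\bz)\le e^b g(\bz')$ whenever $\bz\sim\bz'$. If $r\ge0$ and $s>0$ satisfy
\begin{equation}\label{cond}
(1+s)\,p_b\le1-r,\qquad\text{where}\quad p_b=\frac{me^b}{me^b+n-m},
\end{equation}
then, for every distribution $\mathbb P$,
\begin{equation}\label{master}
\E\Big[\big(\Es g(S_I)\big)^{-s}\Big]\le\|g\|_r^{-s}.
\end{equation}
\end{theorem}

\begin{remark}
Borell \cite{borell} proved an inequality of the form \eqref{master} for the noise operator with correlation $\rho$, under the condition $(1+s)\rho^2\le1-r$. Mossel, Oleszkiewicz and Sen \cite{mos} extended reverse hypercontractivity to general product spaces. These operators draw new coordinates from $\mathbb P$, so they cannot be computed from a sample. Subsampling can be computed, but it satisfies no such inequality for all $g$. If $g$ indicates the presence of a rare example, then $\Es g(S_I)=0$ with positive probability. Under stability, Theorem~\ref{thm:master} recovers Borell's condition with $\rho^2=p_b$, and $p_b\to m/n$ as $b\to0$.
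\end{remark}

For a real-valued algorithm, let $\psi(\lambda)=\log\Es e^{\lambda(A_I-\bar A)}$ be the cumulant generating function of the centered replicates. It depends only on the data.

\begin{theorem}[Empirical Bernstein inequality]\label{thm:eb}
Let $A$ be real-valued and $\beta$-stable in the mean.
\begin{enumerate}
\item[(i)] For every fixed $\lambda>0$, with probability at least $1-\delta$,
\[
\mu-\bar A\le\frac1\lambda\Big(\psi(\lambda)+\frac{m}{n-m}\,e^{\lambda\beta}\,\ell\Big).
\]
\item[(ii)] If $m\le n/2$, then with probability at least $1-(6\ell+10)\delta$,
\[
\mu-\bar A\le\inf_{\lambda>0}\frac{\psi(\lambda)+\ell}{\lambda}+6\beta\ell.
\]
\end{enumerate}
\end{theorem}

Lower confidence bounds follow by applying the theorem to $-A$. Part (i) gives \eqref{intro}, because $e^b\le1+2b$ for $0\le b\le1$. Part (ii) needs no choice of $\lambda$, and the price for this does not grow with $n$.

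\begin{remark}[Length of the intervals]
Suppose that $m/n\to p\in(0,1)$, that $\beta\sqrt m\to0$, and that $\psi(t\sqrt m)\to(1-p)\sigma^2t^2/2$ in probability. This holds for the mean of bounded variables with variance $\sigma^2$. With the best deterministic $t$ and $\lambda=t\sqrt m$, the bound in (i) is
\[
(1+o(1))\,\sigma\sqrt{2\ell/n},
\]
which is the leading term of Bernstein's inequality for all $n$ examples.

Without any asymptotics, suppose that $\E e^{\lambda(A-\mu)}\le e^{\lambda^2\nu^2/2}$ for all $\lambda>0$ under the unknown $\mathbb P$. Apply Markov's inequality to $\Es e^{\lambda(A_I-\mu)}$ with $\lambda=2\sqrt\ell/\nu$. It shows that the confidence limit in (ii) is at most $\mu+2\nu\sqrt\ell+6\beta\ell$ with probability $1-\delta$. McDiarmid's inequality \cite{mcd} corresponds to the worst case $\nu=\beta\sqrt m/2$ for deterministic algorithms. Our bound adapts to the true $\nu$ down to the level $\beta\sqrt\ell$.
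\end{remark}

\begin{remark}[Earlier work]
Empirical Bernstein inequalities for sums were proved in \cite{ams,mp09}, and with the sharp leading constant in \cite{wsr}. For U-statistics, the inequality of \cite{par} has a remainder of order $m\ell/n$ times the range of the kernel, so it gives no information when $m\asymp n$. The closest result is that of Maurer and Pontil \cite{mp18}. They treat general statistics, but require first differences of order $1/n$ and mixed second differences of order $1/n^2$. In return, their statistic may use essentially the whole sample. The variance proxy in \cite{ks} needs no second differences, but it involves expectations under $\mathbb P$.

Asymptotic intervals for bagged predictors are usually derived from a central limit theorem \cite{mh,wa}. Austern and Syrgkanis \cite{as} analyze the bootstrap without normality, under conditions on derivatives up to order three. The HulC \cite{hulc} needs no stability and covers a median of the output. It uses about $\log_2(2/\delta)$ disjoint batches, so each run sees only that share of the data. In Theorem~\ref{thm:eb} each run may see half of the data, however small $\delta$ is.
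\end{remark}

\begin{remark}[Robustness in place of stability]
Let $A$ be any bounded, deterministic, real-valued algorithm, and let $d$ be the Hamming distance. The Lipschitz envelope $A_\beta(\bz)=\inf_{\bz'}\{A(\bz')+\beta d(\bz,\bz')\}$ is $\beta$-stable and at most $A$. On a standard Borel space it is universally measurable. The confidence limits in Theorem~\ref{thm:eb} increase with the algorithm. Applying the theorem to $A_\beta$ therefore shows that they are valid for $A$ after adding
\[
\E\max_{0\le k\le m}\big(\mathrm{Bias}(k)-k\beta\big).
\]
Here $\mathrm{Bias}(k)$ is the largest change of $A(z_1,\ldots,z_m)$ under replacement of $k$ examples, the quantity that defines the finite-sample breakdown point. Envelopes have been used in the same way to extend McDiarmid's inequality \cite{combes}.
\end{remark}

\subsection{Simultaneous Bounds for Types 1 and 2}

We now turn to vector-valued outputs. The proofs for this subsection are in Section~\ref{sec:proof2}. Let $(I,I')$ be a uniformly drawn pair of disjoint subsamples, and define the observed disagreement
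\[
M_q=\big(\Es\|A_I-A_{I'}\|^q\big)^{1/q}.
\]

\begin{theorem}[Confidence balls in any norm]\label{thm:norm}
Let $A$ be $\beta$-stable in the mean, $m\le n/3$, $q\ge6$ and $k=(q-3)/2$. Then
\begin{equation}\label{selfnorm}
\E\bigg[\Big(\frac{\|\bar A-\mu\|}{M_q+2q\beta}\Big)^{k}\bigg]\le1.
\end{equation}
In particular, $\|\bar A-\mu\|\le\delta^{-1/k}(M_q+2q\beta)$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
No dimension or covering number enters the bound. For $q=3+2\ell/\epsilon\ge6$ the factor $\delta^{-1/k}$ equals $e^\epsilon$. Two replicates on disjoint subsamples are independent, so $\E M_q^q\le2^q\,\E\|A-\mu\|^q$. The radius is thus controlled by the true $q$-th moment of the error of one run. If $m$ is much smaller than $n$, one should first average $A$ over all subsamples of $m'=\lfloor n/4\rfloor$ examples. This keeps $\bar A$ and $\mu$ and reduces $\beta$ to $\beta m/m'$. For sums, data-dependent bounds of this kind follow from symmetrization and concentration \cite{bbm,abr}. Theorem~\ref{thm:norm} requires no additive structure.
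\end{remark}

In a Hilbert space the error can also be bounded from below. Define
\[
\widehat V=\tfrac12M_2^2-\Es\|A_I-\bar A\|^2.
\]
This is the unbiased estimator of $\E\|\bar A-\mu\|^2$ studied for scalar U-statistics in \cite{wl}. Given $I$, let $(I',I'')$ be a uniform pair of disjoint subsamples that avoid $I$. The disagreement in the worst single direction is measured by
\[
N(I)=\sup_{\|u\|\le1}\Big(\Es\big[|\langle u,A_{I'}-A_{I''}\rangle|^q\,\big|\,I\big]\Big)^{1/q},\qquad N_q=\big(\Es N(I)^q\big)^{1/q}.
\]

\begin{theorem}[Two-sided bound in Hilbert space]\label{thm:hilbert}
Let $A$ take values in a separable Hilbert space and be $\beta$-stable in the mean. Let $m\le n/4$, $q\ge9$, $k=(q-3)/2$ and $\varepsilon=\delta^{-1/k}(N_q+2q\beta)$. With probability at least $1-\delta$,
\[
\Big|\,\|\bar A-\mu\|^2-\widehat V\,\Big|\le\varepsilon\Big(\frac{M_2}{\sqrt2}+\varepsilon\Big).
\]
\end{theorem}

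\begin{example}[Means]
Let $A$ be the mean of $m$ vectors in the unit ball, let $n=4m$, and let $\widehat\Sigma$ be the unbiased sample covariance operator. Then $\beta=2/m$, $\widehat V=\operatorname{tr}\widehat\Sigma/n$ and $M_2^2=8\widehat V$. Exchanging corresponding entries of $I'$ and $I''$ preserves their law, so Khintchine's inequality gives $N_q\le(32q\|\widehat\Sigma\|_{\rm op}/n)^{1/2}$. With $q=3+2\ell\ge9$, Theorem~\ref{thm:hilbert} yields
\[
\|\bar A-\mu\|\le\sqrt{\frac{\operatorname{tr}\widehat\Sigma}{n}}+C\bigg(\sqrt{\frac{\|\widehat\Sigma\|_{\rm op}\,\ell}{n}}+\frac\ell n\bigg)
\]
for a universal constant $C$. This is the sub-Gaussian bound with observed quantities only. Theorem~\ref{thm:hilbert} is its counterpart for arbitrary stable algorithms.
\end{example}

\begin{corollary}[Bootstrap SGD]\label{cor:sgd}
Assume the conditions of Lemma~\ref{lem:sgd} and the Lipschitz condition on $h_{\bw}$. Let $m\le n/3$, $\delta\le1/5$ and $q=3+2\ell$, and compute $M_q$ from the fitted curves in the supremum norm. For every $\mathbb P$, with probability at least $1-\delta$,
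\[
\sup_{x\in\xcal}\big|h_S^{(2)}(x)-\E h_S^{(2)}(x)\big|\le e\Big(M_q+\frac{4qGG_h}{m}\sum_{t=1}^T\eta_t\Big).
\]
Theorems~\ref{thm:norm} and~\ref{thm:hilbert} apply to the Type 1 weights with $\beta=\frac{2G}m\sum_t\eta_t$.
\end{corollary}

\begin{remark}
Take $\eta_t\asymp1/\sqrt T$ and $T\asymp m\asymp n$. McDiarmid's inequality then gives an interval of constant length, even at a single point $x$. In Corollary~\ref{cor:sgd}, stability contributes only $O(\ell/\sqrt n)$, uniformly in $x$. No moment of the response is needed, so Cauchy errors such as those in the experiment of \cite{cl} are allowed.
\end{remark}

\section{Finitely Many Replicates and Bands for Type 3}\label{sec:finite}

So far $\Es$ was exact. In this section only $B$ replicates are computed, and $A$ is deterministic and $\beta$-stable. By Lemma~\ref{lem:sgd}(i) this covers SGD with any fixed schedule of positions, for instance repeated passes through the subsample. The proofs are in Section~\ref{sec:proof3}. We first show that polynomially many replicates suffice for the empirical Bernstein inequality.

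\begin{theorem}[Monte Carlo version]\label{thm:mc}
Let $A$ be real-valued, $m\le n/2$, $0<\lambda\beta\le1/3$, $\delta\le1/2$ and $0<\epsilon\le1$. Let $A_1,\ldots,A_B$ be replicates on independently drawn subsamples, where $B\ge m^4/(\epsilon\delta^4)$. With probability at least $1-\delta$,
\[
\mu\le\frac1\lambda\Big(\log\Big(\frac1B\sum_{i=1}^Be^{\lambda A_i}\Big)+e^{\lambda\beta}\ell+\epsilon\Big)+\beta.
\]
\end{theorem}

For the median curve and for tolerance bands, the number of replicates need not depend on $n$. Let $A_0=A(z_1,\ldots,z_m)$, and let $A_1,\ldots,A_B$ be replicates on independently drawn subsamples of the other $n-m$ examples. Let $A_{\rm new}$ be the output on $m$ new examples from $\mathbb P$.

\begin{theorem}[Simultaneous confidence and tolerance bands]\label{thm:band}
Let $m\le n/3$, $0<\epsilon<1$, $0<\gamma\le1/2$ and
\[
R=\max_{1\le i\le B}\|A_i-A_0\|+\frac{2\beta}{\epsilon}\log B.
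\]
With probability at least $1-\big(2\gamma^{-4/\epsilon}/B\big)^{1-\epsilon}$, all of the following hold.
\begin{enumerate}
\item[(i)] Given the data and the replicates, $\|A_{\rm new}-A_0\|\le R$ with probability at least $1-\gamma$.
\item[(ii)] If the outputs are functions on $\xcal$ with the supremum norm, then for every $x\in\xcal$, every median of $A_{\rm new}(x)$ lies in $[A_0(x)-R,\,A_0(x)+R]$.
\item[(iii)] $\|\mu-A_0\|\le R+\beta\sqrt{m\gamma/2}$.
\end{enumerate}
\end{theorem}

The Type 3 predictor, which is the pointwise median of $A_1,\ldots,A_B$, lies in the same band. Its uniform distance from the population median curve is therefore at most $2R$. With $\gamma=1/2$, this statement has level $1-\delta$ as soon as $B\ge2^{1+4/\epsilon}\delta^{-1/(1-\epsilon)}$.

\section{Examples Showing Optimality}\label{sec:examples}

The following theorem shows which features of the preceding results are necessary. The examples are constructed in Section~\ref{sec:proof4}.

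\begin{theorem}[Lower bounds]\label{thm:lower}\mbox{}
\begin{enumerate}
\item[(i)] Fix $n,m,r,s$ and $b>0$. If \eqref{master} holds for every $\mathbb P$ and every $g$ as in Theorem~\ref{thm:master}, then $(1+s)m/n\le1-r$. Thus \eqref{cond} is sharp as $b\to0$.
\item[(ii)] Let $A(\bz)=\beta\sum_{i}z_i$ on $\{0,1\}^m$, and let $\ell\le n$. Suppose that a function of $S$ is an upper confidence limit for $\mu$ of level $1-\delta$ under every $\mathbb P$. Then it is at least $\beta m\ell/(2n)$ at $S=(0,\ldots,0)$, where all replicates vanish.
\item[(iii)] Let $\sigma_*^2=\Es(A_I-\bar A)^2$ and $n=2m$. There is no constant $C$ such that $\mu-\bar A\le C(\sigma_*\sqrt\ell+\beta\ell)$ holds with probability $1-\delta$ for all $m$, all $\mathbb P$, all $\delta\le1/2$ and all $\beta$-stable $A$.
\item[(iv)] Fix $q,\delta,C$ and $c<1$. The radius $cM_q+C\beta$ does not have level $1-\delta$ for all the algorithms covered by Theorem~\ref{thm:norm}.
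\item[(v)] For fixed $B$ and $\epsilon$, there are examples with $n=3m\to\infty$ in which Theorem~\ref{thm:band}(ii) fails with probability at least $1/(2B+2)-o(1)$. Thus the exponent $1-\epsilon$ cannot be replaced by a number larger than one.
\end{enumerate}
\end{theorem}

Part (iii) explains why our bounds use $\psi$ or moments of order $\ell$. A stable algorithm can be almost constant on most subsamples of an atypical training set. The evidence that it varies then lies in the tail of the bootstrap distribution.

\section{Discussion}\label{sec:discussion}

Stability is mostly used to bound the gap between training and test error. Our results give it a second use: it makes the bootstrap valid in finite samples. The fluctuations that the replicates can miss are of order $\beta\log(1/\delta)$, which is the effect of about $\log(1/\delta)$ unseen examples. Since the theorems do not use the form of the algorithm, every uniform stability bound yields confidence sets of this kind.

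Three limitations should be kept in mind. First, the targets are the mean, the median and the distribution of the output of the algorithm. Its bias relative to the regression function must be controlled separately. Second, each replicate must leave out part of the sample, and we make no claim about the expected output on all $n$ examples. Third, Section~\ref{sec:main} uses exact resampling averages, and the values of $B$ required in Section~\ref{sec:finite} are large. We have not optimized them, and the best dependence of $B$ on $m$ in Theorem~\ref{thm:mc} is open.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for the Empirical Bernstein Inequality}\label{sec:proof1}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Any two values of $g$ have ratio at most $e^{bm}$, so all expectations below are finite. Call a family of positive measurable functions $w_J$ on $\zcal^n$, indexed by the $m$-element sets $J\subset[n]$, \emph{admissible} if
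\begin{enumerate}
\item[(a)] $w_J$ depends only on $(z_i)_{i\in J}$, and
\item[(b)] $w_J\le e^bw_{J'}$ everywhere whenever $|J\cap J'|=m-1$.
\end{enumerate}
Initially, let $w_J$ be the average of $g$ over the $m!$ orderings of $(z_i)_{i\in J}$. This family is admissible: if $J'$ arises from $J$ by exchanging one index, the same exchange matches the orderings of $J$ with those of $J'$. Moreover, $\Es g(S_I)=\binom nm^{-1}\sum_Jw_J$. We integrate out the examples one at a time.

Take any admissible family and any $j\in[n]$, and put
\[
u=\sum_{J\not\ni j}w_J,\qquad v=\sum_{J\ni j}w_J.
\]
Sum (b) over all pairs $(J,J')$ in which $J\ni j$ and $J'$ is obtained by replacing $j$ with an index outside $J$. Each $J\ni j$ occurs $n-m$ times, and each $J'\not\ni j$ occurs $m$ times. Hence $(n-m)v\le me^bu$, that is,
\begin{equation}\label{odds}
v\le p_b\,(u+v).
\end{equation}

Fix all examples except $z_j$. By (a), $u$ is now a constant. Write $\E_j$ for the expectation over $z_j$ and $\|\cdot\|_{r,j}$ for the corresponding $r$-th power mean. Note that $r<1$ by \eqref{cond}. For $r>0$ define $\phi(y)=(u+y^{1/r})^{-s}$. With $c=y^{1/r}$ we have
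\[
\phi''(y)=\frac{sc}{r^2y^2(u+c)^{s+2}}\Big((1+s)c-(1-r)(u+c)\Big).
\]
By \eqref{cond}, $\phi$ is concave on the interval of those $y>0$ for which $c\le p_b(u+c)$. By \eqref{odds}, $v^r$ takes its values in this interval. Jensen's inequality gives
\begin{equation}\label{jensen}
\E_j(u+v)^{-s}=\E_j\phi(v^r)\le\phi(\E_jv^r)=\big(u+\|v\|_{r,j}\big)^{-s}.
\end{equation}
For $r=0$ use $\phi(y)=(u+e^y)^{-s}$ and $c=e^y$. Then
\[
\phi''(y)=sc\,(u+c)^{-s-2}\big((1+s)c-(u+c)\big),
\]
and Jensen's inequality applied to $\log v$ gives the same bound as in \eqref{jensen}.

Put $w_J'=\|w_J\|_{r,j}$, so that $w_J'=w_J$ if $j\notin J$. Power means of order $0\le r<1$ are superadditive on positive functions, by the reverse Minkowski inequality. Thus $\|v\|_{r,j}\ge\sum_{J\ni j}w_J'$, and we obtain
\[
\E\Big(\sum_Jw_J\Big)^{-s}\le\E\Big(\sum_Jw_J'\Big)^{-s}.
\]
Power means are monotone and homogeneous, so the family $(w_J')$ is again admissible. We may therefore apply this step for $j=1,\ldots,n$ in turn. At the end, each function has become the constant $\|w_J\|_r$, where $w_J$ is the initial function. Superadditivity, applied to the average over orderings, gives $\|w_J\|_r\ge\|g\|_r$. This proves \eqref{master}.
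\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
The deterministic algorithm $\E_\omega A$ is $\beta$-stable and has the same $\bar A$ and $\mu$ as $A$. By Jensen's inequality its function $\psi$ is no larger. We may thus assume that $A$ is deterministic.

Let $Y$ be any real-valued $b$-stable function on $\zcal^m$. Apply Theorem~\ref{thm:master} with $g=e^Y$, $r=0$ and $s=e^{-b}(n-m)/m$. Markov's inequality gives, for every real $t$,
\begin{equation}\label{tail}
\Pr\big\{\log\Es e^{Y_I}\le\E Y-t\big\}\le\exp\Big(-\frac{n-m}{m}\,e^{-b}\,t\Big).
\end{equation}
The choice $Y=\lambda A$ proves (i).

For (ii), we first show that for $m\le n/2$, every $b\ge0$ and every real $t$,
\begin{equation}\label{tail2}
\Pr\big\{\log\Es e^{Y_I}\le\E Y-t\big\}\le\exp\Big(-\frac{t}{1+eb}\Big).
\end{equation}
This is trivial for $t\le0$. For $b\le1$ it follows from \eqref{tail} and $e^b\le1+eb$. For $b>1$, use $\log\Es e^{Y_I}\ge b\log\Es e^{Y_I/b}$ and apply \eqref{tail} to $Y/b$.

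Put $X=A-\mu+6\beta\ell$ and $a=\E X_+$, so that $a\ge\E X=6\beta\ell$. If the bound in (ii) fails, there is a $\lambda>0$ with
\begin{equation}\label{fail}
\Es e^{\lambda X_I}<e^{-\ell}.
\end{equation}
Let $H=\lceil2\ell+2\rceil$ and $\lambda_j=j/a$ for $0\le j\le H$. This grid depends on $\mathbb P$ but not on the data.

Suppose that $\lambda_{j-1}\le\lambda\le\lambda_j$. Then $\lambda X\ge Y^{(j)}:=\lambda_jX-X_+/a$. The function $Y^{(j)}$ is $\lambda_j\beta$-stable and has mean $6\lambda_j\beta\ell-1$. By \eqref{tail2}, the probability that \eqref{fail} holds for some $\lambda$ in this interval is at most
\[
\exp\Big(-\frac{\ell+6\lambda_j\beta\ell-1}{1+e\lambda_j\beta}\Big)\le e^{1-\ell}.
\]

Suppose that $\lambda>\lambda_H$. Then $e^{\lambda_HX_+}\le1+e^{\lambda X}$, so \eqref{fail} implies $\log\Es e^{\lambda_H(X_I)_+}\le1$. The function $\lambda_HX_+$ has mean $H$ and is $b$-stable with $eb=eH\beta/a\le H/(2\ell)$. By \eqref{tail2}, this event has probability at most
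\[
\exp\Big(-\frac{H-1}{1+H/(2\ell)}\Big)\le e^{-\ell},
\]
where we used $H\ge2\ell+2$. The total probability is at most $(eH+1)\delta\le(6\ell+10)\delta$.
\end{proof}

\subsection{Proofs for Types 1 and 2}\label{sec:proof2}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Averaging over the seed does not increase $M_q$, so we may assume that $A$ is deterministic. Put $a=2q\beta$. Fix a subsample $I$, condition on $S_I$, and define
\[
g(\bz)=\big(\|A_I-A(\bz)\|+a\big)^q.
\]
If $\bz\sim\bz'$, then $g(\bz)/g(\bz')\le(1+\beta/a)^q\le e^{1/2}\le2$. We apply Theorem~\ref{thm:master} with $e^b=2$ to the $n-m$ examples outside $I$, for which $p_b=2m/n\le2/3$. The choice $r=1/q$ and $s=k/q$ satisfies \eqref{cond}, since $\frac23(1+s)=1-1/q$. Write
\[
D_I=\Big(\Es\big[(\|A_I-A_{I'}\|+a)^q\,\big|\,I\big]\Big)^{1/q}.
\]
Theorem~\ref{thm:master} and the convexity of the norm give
\[
\E\big[D_I^{-k}\,\big|\,S_I\big]\le\big(\E_{\bz\sim\mathbb P^m}\|A_I-A(\bz)\|+a\big)^{-k}\le\big(\|A_I-\mu\|+a\big)^{-k}.
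\]
Hence $W_I=\|A_I-\mu\|/D_I$ satisfies $\E W_I^k\le1$ for each $I$.

Since $q\ge6$, we have $1/k+1/q\le1$. The inequalities of H\"older and Minkowski under $\Es$ yield
\[
\|\bar A-\mu\|\le\Es[W_ID_I]\le(\Es W_I^k)^{1/k}(\Es D_I^q)^{1/q}\le(\Es W_I^k)^{1/k}(M_q+a).
\]
Divide by $M_q+a$, raise to the power $k$ and take expectations. This proves \eqref{selfnorm}. The last assertion follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Write $\tilde A_I=\E_\omega A(S_I;\omega)$, and let $\bar A_{-I}$ be the bagged output computed from the examples outside $I$. Define $\xi\ge0$ and $X$ by
\begin{align*}
\xi^2&=\Es\|A_I-\mu\|^2=\|\bar A-\mu\|^2+\Es\|A_I-\bar A\|^2,\\
X&=\Es\langle A_I-\mu,A_{I'}-\mu\rangle=\Es\langle\tilde A_I-\mu,\bar A_{-I}-\mu\rangle.
\end{align*}
Expanding the square gives $M_2^2/2=\xi^2-X$. Therefore $X=\|\bar A-\mu\|^2-\widehat V$, which is the quantity to be bounded.

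Fix $I$ and condition on $S_I$. Let $u_I$ be the unit vector in the direction of $\tilde A_I-\mu$, with $u_I=0$ if this difference vanishes. The real-valued algorithm $\langle u_I,A\rangle$ is $\beta$-stable in the mean, and there are $n-m\ge3m$ examples outside $I$. The disagreement of this algorithm on those examples is at most $N(I)$. By Theorem~\ref{thm:norm},
\[
W_I=\frac{|\langle u_I,\bar A_{-I}-\mu\rangle|}{N(I)+2q\beta}\qquad\text{satisfies}\qquad\E W_I^k\le1.
\]
Hence $\Es W_I^k\le1/\delta$ with probability at least $1-\delta$. Since $q\ge9$, we have $1/2+1/k+1/q\le1$. On this event, H\"older's inequality and $\Es\|\tilde A_I-\mu\|^2\le\xi^2$ give
\[
|X|\le\Es\big[\|\tilde A_I-\mu\|\,W_I\,(N(I)+2q\beta)\big]\le\xi\,\delta^{-1/k}(N_q+2q\beta)=\xi\varepsilon.
\]
It follows that $\xi^2\le M_2^2/2+\xi\varepsilon$, and so $\xi\le M_2/\sqrt2+\varepsilon$. Substituting this into $|X|\le\xi\varepsilon$ proves the theorem.
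\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sgd} and Corollary~\ref{cor:sgd}]
For a convex $L$-smooth loss and $\eta\le1/L$, the map $\bw\mapsto\bw-\eta\nabla f(\bw;z)$ is nonexpansive \cite{hrs}. Consider two runs whose inputs differ at position $l$. Their distance does not grow at a step with $l_t\ne l$, and it grows by at most $2G\eta_t$ at a step with $l_t=l$. It is therefore at most $2G\sum_t\eta_t\ind[l_t=l]$, which proves (i).

For (ii), let the seed consist of independent uniform indices $i_1,\ldots,i_m\in[n]$ and $j_1,\ldots,j_T\in[m]$, together with a uniformly random injection $\sigma$ of the set $\{i_1,\ldots,i_m\}$ into $[m]$. Let $A$ be SGD with positions $l_t=\sigma(i_{j_t})$. Its output has norm at most $G\sum_t\eta_t$. Each $l_t$ is uniform on $[m]$, so taking expectations in the bound above gives the stated $\beta$.

When $A$ is run on a uniform subsample $I=(I_1,\ldots,I_m)$, the index $i$ is relabelled as $I_{\sigma(i)}$. Given $i_1,\ldots,i_m$, this relabelling has the law of the restriction of a uniform permutation of $[n]$. The relabelled indices are thus again independent and uniform, and $A_I$ has the law of a replicate of bootstrap SGD.

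The corollary now follows from Theorems~\ref{thm:norm} and~\ref{thm:hilbert}. For the displayed bound, note that $q=3+2\ell\ge6$ and $k=\ell$.
\end{proof}

\subsection{Proofs for Finitely Many Replicates}\label{sec:proof3}

The next lemma replaces $\Es$ by an average that contains one additional term of maximal size. Its exchangeability argument is familiar from the construction of e-values \cite{wr}.

\begin{lemma}\label{lem:mc}
In Theorem~\ref{thm:master}, assume also that $g\le K$ and $s\le1$. Let $g_1,\ldots,g_B$ be the values of $g$ on independently drawn subsamples, and put $\widehat Q=(K+\sum_{i=1}^Bg_i)/(B+1)$. Then $\Pr\{\widehat Q\le t\}\le(t/\|g\|_r)^s$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $Q=\Es g(S_I)$, and let $g_0$ be the value of $g$ on one more independent subsample. Given $S$, the variables $g_0,\ldots,g_B$ are independent and identically distributed. Hence
\[
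\Es\frac{Q}{\widehat Q}=\Es\frac{(B+1)g_0}{K+\sum_{i=1}^Bg_i}\le\Es\frac{(B+1)g_0}{\sum_{i=0}^Bg_i}=1.
\]
Since $s\le1$, Jensen's inequality gives $\Es\widehat Q^{-s}\le Q^{-s}$. Now use \eqref{master} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Put $b=\lambda\beta$, $Y=\lambda(A-\mu+\beta)$ and $t=\exp(-e^b\ell)$. Let $K=\epsilon Bt/(1+\epsilon)$ and $g=\min\{e^Y,K\}$. Then $\log g$ is $b$-stable. If the stated bound fails, then $B^{-1}\sum_ig_i<te^{-\epsilon}\le t/(1+\epsilon)$, and so $\widehat Q\le t$. We distinguish two cases, which depend on $\mathbb P$ but not on the data.

Suppose that $\E\log g\ge0$. Lemma~\ref{lem:mc} with $r=0$ and $s=e^{-b}$ gives $\Pr\{\widehat Q\le t\}\le t^s=\delta$.

Suppose that $\E\log g<0$, so that $\E(Y-\log K)_+>\E Y=b$. Since $e^b\le3/2$, we have $K\ge\delta^{-4}\delta^{3/2}/2\ge2>e^b$. It follows that
\[
(Y-\log K)_+\le\lambda|A-\mu|\,\ind[g=K].
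\]
Let $\gamma=\Pr\{g=K\}$. The Cauchy--Schwarz inequality and \eqref{es} give $b<b\sqrt{m\gamma}/2$, so $\gamma>4/m$. As $p_b\le3/5$, we may take $r=s=1/4$ in Lemma~\ref{lem:mc}. Using $\E g^{1/4}\ge\gamma K^{1/4}$, we obtain
\[
\Pr\{\widehat Q\le t\}\le\frac{(t/K)^{1/4}}{\gamma}\le\frac m4\Big(\frac{2}{\epsilon B}\Big)^{1/4}\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Condition on $z_1,\ldots,z_m$. The function $Y(\bz)=\|A(\bz)-A_0\|$ is $\beta$-stable. With probabilities taken over $\bz\sim\mathbb P^m$, put
\[
\tau=\sup\{t:\Pr\{Y\ge t\}\ge\gamma\}.
\]
Then $\Pr\{Y\ge\tau\}\ge\gamma$ and $\Pr\{Y>\tau\}\le\gamma$. Let
\[
g=\exp\Big(-\frac{\epsilon}{2\beta}(\tau-Y)_+\Big).
\]
We have $g\le1$ and $\|g\|_r\ge\gamma^{1/r}$, and $\log g$ is $b$-stable with $b=\epsilon/2$. For the remaining $n-m\ge2m$ examples,
\[
p_b\le\frac{e^b}{1+e^b}\le\frac12+\frac\epsilon8.
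\]
Hence \eqref{cond} holds with $s=1-\epsilon$ and $r=\epsilon/4$. If $R<\tau$, then $g_i<1/B$ for all $i$. With $K=1$ this gives $\widehat Q\le2/B$, and Lemma~\ref{lem:mc} yields
\[
\Pr\{R<\tau\}\le\big(2\gamma^{-4/\epsilon}/B\big)^{1-\epsilon}.
\]

It remains to derive (i)--(iii) from $R\ge\tau$. Part (i) follows from $\Pr\{Y>\tau\}\le\gamma$. For (ii), let $\theta$ be a median of $A_{\rm new}(x)$. With probability at least $1/2$ we have $|A_{\rm new}(x)-A_0(x)|\ge|\theta-A_0(x)|$, and then also $Y\ge|\theta-A_0(x)|$. Since $\gamma\le1/2$, the definition of $\tau$ gives $|\theta-A_0(x)|\le\tau$. For (iii), use $\|\mu-A_0\|\le\E Y$. As $\Pr\{Y\le\tau\}\ge1-\gamma$, Cantelli's inequality and \eqref{es} give
\[
\E Y-\tau\le\Big(\frac{\gamma\operatorname{Var}Y}{1-\gamma}\Big)^{1/2}\le\beta\sqrt{m\gamma/2}.\qedhere
\]
\end{proof}

\subsection{Proofs for the Lower Bounds}\label{sec:proof4}

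\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In (i), (iii) and (v), the examples are uniform on $\{-1,1\}$ and $W(\bz)=m^{-1/2}\sum_{i=1}^mz_i$. This function is $2/\sqrt m$-stable. Its bagged version $\bar W$ has mean zero and variance $m/n$.

(i) For small $\lambda>0$, the function $g=e^{\lambda W}$ satisfies the hypothesis of Theorem~\ref{thm:master}. Taylor expansion gives
\begin{align*}
\E\big(\Es g(S_I)\big)^{-s}&=1+\frac{s\lambda^2}{2}\Big((1+s)\frac mn-1\Big)+O(\lambda^3),\\
\|g\|_r^{-s}&=1-\frac{sr\lambda^2}{2}+O(\lambda^3).
\end{align*}
Comparing the coefficients of $\lambda^2$ proves the claim.

(ii) Let $\Pr\{z=1\}=p<1-\delta^{1/n}$. The sample $(0,\ldots,0)$ has probability larger than $\delta$, so the confidence limit at this sample must be at least $\mu=\beta mp$. Let $p$ increase to $1-e^{-\ell/n}$, which is at least $\ell/(2n)$.

(iii) Take $A=W_+$, so that $\mu\to1/\sqrt{2\pi}$ and $\beta\to0$ as $m\to\infty$. Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives $\Pr\{W_I\ge\bar W+y\mid S\}\le e^{-y^2/2}$ for $y\ge0$. On the event $\bar W\le-t$, where $t>0$, we therefore have
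\[
\bar A^2+\sigma_*^2=\Es A_I^2\le\int_0^\infty2y\,e^{-(y+t)^2/2}\,dy\le2e^{-t^2/2}.
\]
The probability of this event tends to $\Phi(-\sqrt2\,t)$, where $\Phi$ is the standard normal distribution function. Let $\delta$ be half of this limit, so that $\ell=O(t^2)$ as $t\to\infty$. Given $C$, choose first $t$ and then $m$ large. Then $\bar A+C(\sigma_*\sqrt\ell+\beta\ell)<\mu$ on an event of probability larger than $\delta$.

(iv) Let $z$ be uniform on the standard basis of $\mathbb R^d$ with the $\ell_1$ norm. Take $A(\bz)=\sum_iz_i$, $\beta=2$ and $n=3m$. If the $n$ examples are distinct, then $M_q=2m$ and $\|\bar A-\mu\|=2m(1-n/d)$. For $d=n^3$ they are distinct with probability tending to one, and $2m(1-n/d)>2cm+2C$ for large $m$.

(v) Let $\xcal$ be a single point and $A=(W+m^{-1/4})_+$, so that $m^{-1/4}$ is a median of $A_{\rm new}$. The probability that $A_0=0$ tends to $1/2$. The other replicates use independent half-samples of the remaining $2m$ examples. Their pairwise overlaps, divided by $m$, tend to $1/2$ in probability. By the multivariate central limit theorem, applied given the subsamples, their values of $W$ converge jointly to $((Z_0+Z_i)/\sqrt2)_{1\le i\le B}$, where $Z_0,\ldots,Z_B$ are independent standard normal variables. All these replicates therefore vanish with probability tending to
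\[
\Pr\Big\{\max_{1\le i\le B}Z_i<-Z_0\Big\}=\frac1{B+1},
\]
independently of $A_0$. If $A_0=\cdots=A_B=0$, then $R=O(m^{-1/2})$, and for large $m$ the band misses the median $m^{-1/4}$.
\end{proof}

\end{document}
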